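Claude

*Autonomous unpublished manuscript*

*Research Article*

# Sharp Bounds on the Regularization Bias of an Extragradient Method for Convex Minimization and Variational Inequality Problems

We determine how far a small summable Tikhonov regularization $\{\alpha_n\}$ can move the limit of the relaxed extragradient method for a convex function with $L$-Lipschitz gradient on a real Hilbert space. The step sizes $\lambda_n$ lie in a compact subinterval of $(0,1/L)$, the relaxation parameters lie in some $[a,1]$ with $a>0$, and the starting point and one solution are normalized. Let $\sigma=\sum\lambda_n\alpha_n>0$, and let $N$ be the first $n$ at which the $n$th partial sum reaches $3^{-n}$. The worst-case displacement has exact order $\sigma+1/N$, and this order is attained in $\mathbf R^7$. If each step is preceded by a projection onto a linear subspace, as the algorithm of Ceng and Ho permits, the worst-case displacement over all finite dimensions stays bounded away from zero as $\sigma\to0$. For each fixed problem it still tends to zero, but in $\ell^2$ it can do so arbitrarily slowly.

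## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $P_C$ the projection onto $C$. Let $f:H\to\mathbf R$ be convex, with gradient $L$-Lipschitz on all of $H$. We write $\Gamma$ for the solution set of
$$\min_{x\in C}f(x),\tag{1}$$
and put $f_\alpha=f+\frac\alpha2\|\cdot\|^2$.

Xu [1] studied the regularized gradient-projection algorithm $x_{n+1}=P_C(x_n-\lambda_n\nabla f_{\alpha_n}(x_n))$ for (1). In another direction, Korpelevič [2] introduced the extragradient method, which Nadezhkina and Takahashi [3] coupled with a fixed point problem. Ceng and Ho [4] brought these ideas together in the scheme
$$\begin{aligned}
\tilde x_n&=Q_nx_n,\\
t_n&=P_C(\tilde x_n-\lambda_n\nabla f_{\alpha_n}(\tilde x_n)),\\
z_n&=P_C(\tilde x_n-\lambda_n\nabla f_{\alpha_n}(t_n)),\\
x_{n+1}&=(1-\beta_n)x_n+\beta_n\big(\delta_nz_n+(1-\delta_n)S^nz_n\big).
\end{aligned}\tag{2}$$
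Here $Q_n:H\to C$ is a nonexpansive composition of steps for finitely many generalized mixed equilibrium problems and variational inequalities. The mapping $S:C\to C$ is a uniformly continuous asymptotically $\kappa$-strict pseudocontraction in the intermediate sense [5], so that $0\le\kappa<1$ and, with $\gamma_n,c_n\ge0$,
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|x-S^nx-(y-S^ny)\|^2+c_n.\tag{3}$$
Let $F$ be the set of common solutions of all these problems.

**Theorem CH** (see [4, Theorem 30]). *Let the equilibrium and variational inequality steps satisfy the conditions of [4], and let $F\ne\emptyset$. Suppose that $\{\lambda_n\}\subset[c,d]\subset(0,1/L)$, $0<a\le\beta_n\le\beta<1$, $\kappa\le\delta_n\le b<1$, $\alpha_n>0$, and $\sum(\alpha_n+\gamma_n+c_n)<\infty$. Then $\{x_n\}$ has a weak limit in $F$.*

Thus summable regularization preserves convergence. We ask whether the theorem can be supplemented by an estimate of how much the regularization changes the limit. Two cases of (2), both with $S=I$, already decide the question.

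* **Scheme I:** $Q_n=P_C$ and $x_1\in C$. Then $\tilde x_n=x_n$ and $F=\Gamma$.
* **Scheme II:** $C=H$, $Q_n=P_V$ for a closed linear subspace $V$, and $x_1\in V$. This adds one variational inequality, with the $1$-inverse strongly monotone operator $I-P_V$ and step size $1$. Here $F=V\cap\Gamma$.

Convergence of extragradient methods under summable errors is known [6]. Gorbunov et al. [7, Theorem 3.2] showed that one extragradient step for an inverse strongly monotone operator can increase distances. Zhang et al. [8] bounded the effect of an inexact starting point for convex-concave problems, but the part of their bound that vanishes with the initial error grows exponentially with the number of steps. Attia and Koren [9] proved exponential instability for Nesterov's method. None of these results estimates the displacement of the extragradient limit.

In this paper we find the exact order of the worst-case displacement in Scheme I, for all admissible control sequences and all sufficiently small perturbations (Theorem 10). We then show that the displacement in (2) tends to zero for each fixed problem, but that no rate is possible even in Scheme II (Theorem 13 and Corollary 14).

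## 2. Preliminaries

Standard facts on conjugates, Moreau envelopes and nonexpansive mappings can be found in [10]. Replacing $f,\lambda_n,\alpha_n$ by $f/L,L\lambda_n,\alpha_n/L$ does not change (2). We therefore take $L=1$ and fix arbitrary sequences with
$$0<c\le\lambda_n\le d<1,\qquad a\le\beta_n\le1,\qquad\text{where }0<a<1.$$
The letter $K$ denotes positive constants that depend only on $a,c,d$ and may change between occurrences. The constants in $O(\cdot)$ and $\asymp$ are of the same kind unless stated otherwise.

We also allow an error $\varepsilon_0\ge0$ in the starting point. Given $\alpha_n\ge0$, put
$$\varepsilon_n=\lambda_n\alpha_n\ \ (n\ge1),\qquad \sigma_n=\sum_{k=0}^n\varepsilon_k,\qquad\sigma=\lim_n\sigma_n,\qquad N=\min\{n\ge1:\sigma_n\ge3^{-n}\}.\tag{4}$$
We assume $0<\sigma\le\sigma^*$. The constant $\sigma^*\le c/27$ depends only on $a,c,d$ and will be decreased finitely many times. Note that $N\ge\log_3(1/\sigma^*)\ge3$.

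*Definition 1.* Let $\{x_n\}$ be generated from $x_1$ without regularization, and $\{x_n'\}$ from $x_1'$ with the parameters $\alpha_n$. Denote their weak limits by $w,w'$ (see Lemma 5). A problem is *normalized* if, for some $p\in F$,
$$\|p\|\le1,\qquad\|x_1-p\|\le1,\qquad\|x_1'-x_1\|\le\varepsilon_0.$$
Let $\mathcal E_{\rm I}$ and $\mathcal E_{\rm II}$ be the suprema of $\|w'-w\|$ over all normalized problems, in all Hilbert spaces, for Schemes I and II.

Let $\mathcal F(H)$ be the class of convex functions on $H$ with $1$-Lipschitz gradient. The *jet* of $f$ at $x$ is $(x,\nabla f(x),f(x))$. The *gap* of two triples $\mathbf x=(x,g,h)$ and $\mathbf x'=(x',g',h')$ in $H\times H\times\mathbf R$ is
$$D(\mathbf x,\mathbf x')=h-h'-\langle g',x-x'\rangle-\tfrac12\|g-g'\|^2.$$
Gaps are additive under the orthogonal sum $(x,g,h)\oplus(y,k,l)=((x,y),(g,k),h+l)$. For an orthogonal projection $P$, the jets of $\frac\theta2\|P\cdot\|^2$ at $x,x'$ have gap $\frac{\theta(1-\theta)}2\|P(x-x')\|^2$.

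**Lemma 2** (see [11, 12]). *A nonempty family of triples consists of jets of one function in $\mathcal F(H)$ if and only if every ordered pair of its members has nonnegative gap.*

*Proof.* Necessity is standard. For sufficiency, put $\psi(y)=\sup_i\{\langle x_i,y\rangle-h_i+\frac12\|y-g_i\|^2\}$. At $y=g_j$ the supremum is attained for $i=j$. Hence $\psi$ is proper, lower semicontinuous and $1$-strongly convex, and $x_j\in\partial\psi(g_j)$. Its conjugate has the required jets. □

For $f\in\mathcal F(H)$ and $x\in C$, define
$$T_nx=P_C(x-\lambda_n\nabla f(x)),\qquad Y_nx=x-\lambda_n\nabla f(T_nx),$$
$$E_n=P_CY_n,\qquad\chi_n(x)=\|\nabla f(x)-\nabla f(T_nx)\|.$$
The mapping $T_n$ is nonexpansive, and $Y_n,E_n,\chi_n$ are $2$-Lipschitz. Part (i) below is Korpelevič's estimate. Part (ii) views the step as an inexact proximal step, in the spirit of [13].

**Lemma 3.** *Let $x,x',y\in C$ and $p\in\Gamma$. Put $t=T_nx$, $z=E_nx$, $\zeta=(x-z)/\lambda_n$ and $\chi=\chi_n(x)$. Then $\|z-t\|\le d\chi$, $\chi\le\|x-t\|$, and*

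(i) $\|z-y\|^2\le\|x-y\|^2-2\lambda_n(f(t)-f(y))-(1-d^2)\|x-t\|^2$;

(ii) $f(y)\ge f(z)+\langle\zeta,y-z\rangle-\frac12\chi^2$ *and* $f(x)-f(z)\ge\lambda_n\|\zeta\|^2+\frac{1-d^2}2\chi^2$;

(iii) $f(z)-f(p)\le K(\|x-p\|^2-\|z-p\|^2)$;

(iv) $\|E_nx-E_nx'\|^2\le\|x-x'\|^2+\chi_n(x)^2+\chi_n(x')^2$;

(v) $\|E_nx-E_nx'\|^2\le\|x-x'\|^2+K\|x-t\|^2$.

*Proof.* The first two inequalities hold because $P_C$ and $\nabla f$ are nonexpansive. The projection inequality for $z$ reads
$$\langle\nabla f(t)-\zeta,y-z\rangle\ge0.\tag{5}$$
Together with the projection inequality for $t$, it gives
$$\|z-y\|^2\le\|x-y\|^2-2\lambda_n\langle\nabla f(t),t-y\rangle-\|x-t\|^2-\|t-z\|^2+2\lambda_n\chi\|t-z\|.$$
Convexity and Young's inequality now give (i).

By Lemma 2, the bound $f(z)\le f(t)+\langle\nabla f(t),z-t\rangle+\frac12\|z-t\|^2$, and (5),
$$f(y)\ge f(z)+\langle\zeta,y-z\rangle-\tfrac12d^2\chi^2+\tfrac12\|\nabla f(y)-\nabla f(t)\|^2.$$
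This proves (ii). For (iii), take $y=p$ in (ii), use $2\lambda_n\langle\zeta,z-p\rangle\le\|x-p\|^2-\|z-p\|^2$, and bound $\chi^2$ by (i).

Let $t',z'$ correspond to $x'$, and put $g=\nabla f(t)-\nabla f(t')$. Adding two instances of (5) and using $\langle g,t-t'\rangle\ge\|g\|^2$, we obtain
$$\|z-z'\|^2-\|x-x'\|^2\le-2\lambda_n\langle g,z-z'\rangle\le\tfrac12\|(z-t)-(z'-t')\|^2,$$
which gives (iv). Finally, (i) at $x'$ with $y=z$, and (ii) with $y=t'$, yield
$$\|z'-z\|^2\le\|x'-x\|^2+2\langle x-z,x'-t'\rangle-(1-d^2)\|x'-t'\|^2+\chi^2.$$
Since $\|x-z\|\le2\|x-t\|$, (v) follows. □

The next lemma supplies a Lyapunov function that does not depend on $\lambda_n$ or $\beta_n$. Put
$$\mu=1+\frac2{1-d^2},\qquad\Phi(x)=\min_{y\in C}\Big\{f(y)+\frac{\|y-x\|^2}{2\mu}\Big\},\qquad W=f-\Phi.$$
The envelope $\Phi$ is convex and differentiable, and $W=0$ on $\Gamma$.

**Lemma 4.** *In the notation of Lemma 3,*
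$$\|\zeta\|^2+\chi^2+\|\nabla\Phi(x)\|^2\le KW(x),\qquad W(x)\le K(f(x)-f(z)),\tag{6}$$
$$f(z)-f(x)-\langle\nabla\Phi(x),z-x\rangle\le-\tfrac14(1-d^2)\chi^2.\tag{7}$$

*Proof.* Let $g=\nabla\Phi(x)$. The minimizer defining $\Phi(x)$ is $y=x-\mu g$, and
$$f(v)\ge f(y)+\langle g,v-y\rangle\qquad(v\in C).\tag{8}$$
Taking $v=x$ gives $W(x)\ge\frac\mu2\|g\|^2$. Using $z$ as a competitor in $\Phi(x)$ and applying Lemma 3(ii) gives $W(x)\ge\frac12(f(x)-f(z))$. The first inequality of Lemma 3(ii) gives $\Phi(x)\ge f(z)-\frac12\chi^2-\frac\mu2\|\zeta\|^2$. Together with its second inequality, these estimates prove (6).

Adding (8) with $v=z$ to the first inequality of Lemma 3(ii) gives $\langle\zeta-g,z-y\rangle\ge-\frac12\chi^2$. Since $z-y=(\mu-\lambda_n)\zeta-\mu(\zeta-g)$, it follows that
$$\lambda_n\langle g-\zeta,\zeta\rangle\le\frac{\chi^2}{2(\mu-1)}=\frac{1-d^2}4\chi^2.$$
The second inequality of Lemma 3(ii) now gives (7). □

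**Lemma 5.** *Let $p\in\Gamma$. The regularized extragradient step from $x\in C$ produces a point $P_C(Y_nx+r)$ with*
$$\|r\|\le3\varepsilon_n(\|p\|+\|x-p\|).\tag{9}$$
*In Schemes I and II with $p\in F$, we have $\|x_n'-p\|\le K(\|p\|+\|x_1'-p\|)$, and $\{x_n'\}$ converges weakly to a point of $F$. The same holds for $\{x_n\}$.*

*Proof.* Put $B=\|p\|+\|x-p\|$. The regularized predictor $t$ satisfies $\|t-T_nx\|\le\varepsilon_nB$ and $\|t\|\le2B$. Since $r=\lambda_n(\nabla f(T_nx)-\nabla f(t))-\varepsilon_nt$, we obtain (9).

By Lemma 3(i), step $n$ multiplies $\|p\|+\|x_n'-p\|$ by at most $1+3\varepsilon_n$, which proves the bound. Moreover, up to a summable error,
$$\|x_{n+1}'-p\|^2\le\|x_n'-p\|^2-a\|x_n'-\tilde x_n'\|^2-a(1-d^2)\|\tilde x_n'-T_n\tilde x_n'\|^2.$$
Thus $\|x_n'-p\|$ converges for every $p\in F$, and both residuals tend to zero. Passing to subsequences on which $\lambda_n$ converges, we see from the demiclosedness principle that all weak cluster points lie in $F$. Opial's lemma completes the proof. □

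We turn to the tools for the lower bounds.

*Definition 6.* A *model* consists of a finite-dimensional space $H$, a subspace $V$, a function $f\in\mathcal F(H)$ with $\nabla f(0)=0$, and a point $q_1\in V$. Its *radius* is $\|q_1\|$. Put $q_0=0$ and
$$q_{2n}=q_{2n-1}-\lambda_n\nabla f_{\alpha_n}(q_{2n-1}),\qquad q_{2n+1}=q_{2n-1}-\beta_n\lambda_nP_V\nabla f_{\alpha_n}(q_{2n}).$$
Write $D_{ij}$ for the gap of the jets of $f$ at $q_i$ and $q_j$.

The points $q_{2n-1},q_{2n}$ are the points $\tilde x_n',t_n'$ of Scheme II. If $V=H$, this is also Scheme I with $C=H$. An orthogonal sum of models adds their gaps and their squared radii. *Dilation by $R$* replaces $f$ by $R^2f(\cdot/R)$ and $q_1$ by $Rq_1$. It multiplies all iterates by $R$ and all gaps by $R^2$.

**Lemma 7.** *For an integer $m\ge1$, let $\mathcal C_m$ be the model $H=V=\mathbf R$, $f(x)=x^2/(8m)$, $q_1=1$. Put $J=\lceil12/(ac)\rceil$. Then*
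$$D_{ij}\ge\frac{(q_i-q_j)^2}{16m},\qquad\tfrac12\le q_i\le1\ \ (1\le i\le2m),\qquad0<q_i\le\tfrac14\ \ (i>2Jm).$$

*Proof.* The first inequality follows from the formula for quadratic gaps. With $\nu_n=\lambda_n/(4m)+\varepsilon_n\le\frac12$, we have
$$q_{2n}=(1-\nu_n)q_{2n-1},\qquad q_{2n+1}=\big(1-\beta_n\nu_n(1-\nu_n)\big)q_{2n-1}.\tag{10}$$
It remains to note that $\sum_{n\le m}\nu_n\le\frac12$ and $q_{2n+1}\le\exp(-acn/(8m))$. □

**Lemma 8.** *Let a model on $H$ with subspace $V$ and gaps $D_{ij}$ be given. Let $\mathbf w_i=(w_i,g_i,h_i)$, $0\le i\le2M$, be triples in a finite-dimensional space $H'$ with subspace $V'$. Suppose that $\mathbf w_0=\mathbf0$, $w_1\in V'$, $\|w_i\|,\|g_i\|\le B$, and*
$$w_{2n}=w_{2n-1}-\lambda_ng_{2n-1},\qquad w_{2n+1}=w_{2n-1}-\beta_n\lambda_nP_{V'}g_{2n}.\tag{11}$$
*Put $G_{ij}=D_{ij}+D(\mathbf w_i,\mathbf w_j)$. If $G_{ij}\ge KB^2\sigma$ for all $i\ne j$, with $K$ sufficiently large, then there is a model on $H\oplus H'$, with subspace $V\oplus V'$ and starting point $(q_1,w_1)$, whose gaps are at least $G_{ij}/2$ for $i,j\le2M$.*

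*Proof.* For $i\in\{2n-1,2n\}$, replace $g_i$ by $g_i-\alpha_nw_i$. This turns (11) into the regularized recursion. Since $\alpha_n\le\sigma/c$, each gap changes by $O(B^2\sigma)$. Apply Lemma 2 to the orthogonal sums of the jets at $q_i$ and the modified triples. □

The following lemma converts large gaps into a large displacement. As in [9], the function is built along the orbit. Square-root growth through orthogonal increments also appears in the lower bounds for nonsmooth gradient descent in [14].

**Lemma 9.** *There is a positive integer $K_0=K_0(a,c,d)$ with the following property. Put $m=K_0N$ and $M=Jm$. Suppose that a model on $H$ has radius at most $R$ and satisfies one of these conditions:*

(a) *$R\ge\sqrt m$, and $D_{ij}\ge1$ for distinct $1\le i,j\le2M$;*

(b) *$R\ge m$, $V=H$, and $D_{ij}\ge|i-j|$ for $1\le i,j\le2M$.*

*Then some normalized problem has $\|w'-w\|\ge\sqrt m/(KR)$. In case (a) it is a problem for Scheme II in dimension $\dim H+m+2$. In case (b) it is an unconstrained problem for Scheme I in dimension $\dim H+4$.*

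*Proof.* Put $\Lambda_{ij}=1$ in case (a) and $\Lambda_{ij}=\min\{|i-j|,m\}$ in case (b). Add to the model a copy of $\mathcal C_m$ dilated by $16R$. By Lemma 7, the enlarged model has radius at most $17R$ and satisfies
$$D_{ij}\ge\Lambda_{ij}\qquad(1\le j\le2m,\ i\ge1,\ i\ne j).\tag{12}$$

*Step 1.* We construct an orbit in an additional space $H'$. In case (a), let $H'$ have the orthonormal basis $e_0,\dots,e_m$. In case (b), let $H'=\mathbf R^3$, fix a unit vector $e_0$, and at step $n\le m$ choose a unit vector $e_n$ orthogonal to $e_0$ and to the current point $y_n$.

Start from $y_1=\varepsilon_0e_0$. Put $\xi_n=\min\{\|y_n\|/2,1\}$ for $n\le m$. For $n>m$, put $\xi_n=0$ and $e_n=0$. Let $\theta_n=2\xi_n^2/\|y_n\|^2\le\frac12$, with $\theta_n=0$ when $\xi_n=0$. Define $v_{2n-1}=y_n$ and
$$g_{2n-1}=\xi_ne_n+\theta_ny_n,\qquad v_{2n}=y_n-\lambda_ng_{2n-1}-\varepsilon_n(y_n-e_0),$$
$$g_{2n}=-\lambda_n\xi_ne_n,\qquad y_{n+1}=y_n-\beta_n\big(\lambda_ng_{2n}+\varepsilon_n(v_{2n}-e_0)\big).$$
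With $\rho_n=1-\varepsilon_n-\lambda_n\theta_n\in[0,1]$, this reads
$$\begin{aligned}v_{2n}&=\rho_ny_n-\lambda_n\xi_ne_n+\varepsilon_ne_0,\\
y_{n+1}&=(1-\beta_n\varepsilon_n\rho_n)y_n+\beta_n\lambda_n(\lambda_n+\varepsilon_n)\xi_ne_n+\beta_n\varepsilon_n(1-\varepsilon_n)e_0.\end{aligned}\tag{13}$$
In both cases $e_n\perp y_n,e_0$ and $0\le\langle v_i,e_0\rangle\le\sigma$. Also $\prod_{n\ge1}(1-\varepsilon_n)\ge\frac12$.

*Step 2.* We show that $\|y_n\|\ge\sqrt m/K$ for $n>m$. By (13),
$$\langle y_{N+1},e_0\rangle\ge a\sigma_N/4\ge a3^{-N}/4.$$
Put $r_n=\|y_n\|^2/\prod_{k=1}^{n-1}(1-\varepsilon_k)^2$. Then $r_n/4\le\|y_n\|^2\le r_n$, the sequence $r_n$ is nondecreasing, and
$$r_{n+1}\ge r_n+a^2c^4\min\{r_n/16,1\}\qquad(n\le m).$$
So $r_n$ grows geometrically until it reaches $16$. If $K_0$ is large enough, this happens by step $m/2$. The growth is then at least linear, and $r_{m+1}\ge m/K$.

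*Step 3.* We estimate the gaps of $\mathbf v_i=(v_i,g_i,\frac12\|g_i\|^2)$. We have
$$\|g_{2n-1}\|^2=(1+2\theta_n)\xi_n^2\le2\xi_n^2=\langle g_{2n-1},y_n\rangle,\qquad\|g_{2n}\|^2=\langle g_{2n},v_{2n}\rangle.$$
Therefore
$$D(\mathbf v_i,\mathbf0)=0,\qquad D(\mathbf0,\mathbf v_i)\ge0,\qquad D(\mathbf v_i,\mathbf v_j)\ge\langle g_j,g_i-v_i\rangle.\tag{14}$$
The last expression vanishes for $j>2m$. We claim that it is at least $-K\Lambda_{ij}$ when $j\in\{2n-1,2n\}$, $n\le m$ and $i\ne j$. Since $\|g_i\|^2\le2$, it suffices to bound $\langle g_j,v_i\rangle$ from above.

In case (a), all coordinates of all $v_i$ lie in $[-1,2]$, and those of $y_n$ are nonnegative. For $k\ge1$, the $k$th coordinate of $y_l$ is zero for $l\le k$, is largest for $l=k+1$, and afterwards loses at most half its value. Hence $\langle y_n,v_i\rangle\le2\|y_n\|^2+\|y_n\|$. As $\theta_n\|y_n\|^2\le2$ and $\theta_n\|y_n\|\le1$, we get $\langle g_j,v_i\rangle\le7$.

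In case (b), running (13) forwards or backwards from step $n$ gives $v_i=\pi y_n+O(\Lambda_{ij})$ for some $\pi\in[0,2]$. Since $0\le\langle g_j,y_n\rangle\le2$, the claim follows.

*Step 4.* Dilate the enlarged model by a constant so large that (12) compensates for the negative gaps of Step 3. Denote its function by $f$ and its jets at $q_i$ by $\mathbf q_i$. By (14), the family
$$\{\mathbf q_i\oplus\mathbf v_i:i\ge1\}\ \cup\ \{\mathbf u\oplus\mathbf0:\mathbf u\text{ is a jet of }f\}$$
has nonnegative gaps. Let $\hat f$ be an interpolant given by Lemma 2. Consider the function $(u,v)\mapsto\hat f(u,v+e_0)$ and the subspace $V\oplus H'$. The point $p=(0,-e_0)$ belongs to $F$.

At every point $(u,-e_0)$, the second component of the gradient vanishes. So the unregularized orbit from $(q_1,-e_0)$ has constant second component $-e_0$. By induction, the regularized orbit from $(q_1,y_1-e_0)$ has second component $y_n-e_0$. The dimension is finite, so Step 2 gives $\|w'-w\|\ge\sqrt m/K$. Dilation by $1/(KR)$ normalizes the problem. □

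## 3. Sharp Bias Theorem

This section treats Scheme I. The upper bound rests on the function $W$, and the lower bound on an orbit that follows a slowly turning helix.

**Theorem 10.** *Let $L=1$, $\{\lambda_n\}\subset[c,d]\subset(0,1)$ and $\{\beta_n\}\subset[a,1]$, where $0<a<1$. There are $K,\sigma^*>0$, depending only on $a,c,d$, such that every perturbation (4) with $0<\sigma\le\sigma^*$ satisfies*
$$\frac1K\Big(\sigma+\frac1N\Big)\le\mathcal E_{\rm I}\le K\Big(\sigma+\frac1N\Big).$$
*The upper bound also holds for $\sup_n\|x_n'-x_n\|$. The lower bound is attained with $C=H=\mathbf R^7$.*

*Proof.* The first two steps give the upper bound, and the last three the lower bound.

*Step 1.* We show that, for every normalized problem and every integer $m\ge1$,
$$\sum_{n\ge3m}\big(\chi_n(x_n)^2+\chi_n(x_n')^2\big)\le K\Big(\frac1m+\sigma\Big)^2.\tag{15}$$
We treat $x_n'$; the argument also applies when all $\varepsilon_n$ vanish. The normalization does not bound $f(x_1')-f(p)$, so we use the auxiliary sequence
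$$u_1=p,\qquad u_{n+1}=(1-\beta_n)u_n+\beta_nz_n'.$$
It lies in $C$, and $\|u_n-x_n'\|\le2(1-a)^{n-1}$. By Lemma 5, $\|u_n\|\le K$ and
$$z_n'=P_C(Y_nu_n+r_n),\qquad\|r_n\|\le\eta_n:=K\big(\varepsilon_n+(1-a)^{n-1}\big).$$

Put $\bar z_n=E_nu_n$ and $W_n=W(u_n)$, so that $\|z_n'-\bar z_n\|\le\eta_n$. The vector
$$b_n=(u_n+r_n-z_n')/\lambda_n-\nabla f(T_nu_n)$$
lies in the normal cone to $C$ at $z_n'$. By (6), $\|\nabla f(z_n')+b_n\|\le K(\sqrt{W_n}+\eta_n)$. Hence
$$f(z_n')-f(\bar z_n)\le\langle\nabla f(z_n')+b_n,z_n'-\bar z_n\rangle\le K\eta_n(\sqrt{W_n}+\eta_n).\tag{16}$$

Convexity of $f$ and $\Phi$ gives
$$W_{n+1}-W_n\le\beta_n\big[f(z_n')-f(u_n)-\langle\nabla\Phi(u_n),z_n'-u_n\rangle\big].$$
Write $G_n=f(u_n)-f(p)\ge0$. From (6), (7), (16) and Young's inequality we obtain
$$W_{n+1}\le W_n-K^{-1}\chi_n(u_n)^2+K\eta_n(\sqrt{W_n}+\eta_n),\tag{17}$$
$$G_{n+1}\le G_n-K^{-1}W_n+K\eta_n^2.\tag{18}$$
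In particular,
$$\sqrt{W_{n+1}}\le\sqrt{W_n}+K\eta_n.\tag{19}$$
Since $W_1=0$, it follows that $W_n\le K$. Now Lemma 3(iii), (16) and convexity of $f$ and $\|\cdot\|^2$ yield
$$G_{n+1}\le(1-a)G_n+K\big(\|u_n-p\|^2-\|u_{n+1}-p\|^2\big)+O(\eta_n).$$
Summation gives $\sum G_n\le K$.

Let $\tau=1/m+\sum_{n\ge m}\eta_n\le K(1/m+\sigma)$. Some $j\in[m,2m)$ has $G_j\le K/m$. By (18), $\sum_{n\ge j}W_n\le K(1/m+\tau^2)$, so some $k\in[2m,3m)$ has $W_k\le K\tau^2$. By (19), $W_n\le K\tau^2$ for all $n\ge k$. Summing (17), we find $\sum_{n\ge3m}\chi_n(u_n)^2\le K\tau^2$. Since $\chi_n$ is $2$-Lipschitz, (15) follows.

*Step 2.* Put $\Delta_n=\|x_n'-x_n\|$. By (9), $\Delta_{n+1}\le2\Delta_n+K\varepsilon_n$. Hence, for $n\le N$,
$$\Delta_n\le K2^N\sigma_{N-1}\le K(2/3)^N\le K/N.$$
Lemma 3(iv) also gives
$$\Delta_{n+1}\le\big(\Delta_n^2+\chi_n(x_n)^2+\chi_n(x_n')^2\big)^{1/2}+K\varepsilon_n.$$
By induction, for $n\ge N$,
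$$\Delta_n\le\Big(\Delta_N^2+\sum_{k=N}^{n-1}\big(\chi_k(x_k)^2+\chi_k(x_k')^2\big)\Big)^{1/2}+K\sum_{k=N}^{n-1}\varepsilon_k.$$
Applying (15) with $m=\lfloor N/3\rfloor$ proves $\sup_n\Delta_n\le K(\sigma+1/N)$. Weak lower semicontinuity of the norm gives the same bound for $\|w'-w\|$.

*Step 3.* Take $f=0$, a unit vector $x_1=p$, and $x_1'=(1-\varepsilon_0)p$. Then
$$\|w'-w\|=1-(1-\varepsilon_0)\prod_{n\ge1}\big(1-\beta_n\varepsilon_n(1-\varepsilon_n)\big)\ge a\sigma/4.$$
Let $m,M$ now be as in Lemma 9. This example proves the lower bound unless $\sigma M$ is smaller than a constant of our choice, which we assume from now on.

It suffices to construct a model with $V=H=\mathbf R^3$, radius at most $KM^{3/2}$, and $D_{ij}\ge|i-j|$ for $1\le i,j\le2M$. Indeed, Lemma 9(b) then gives a displacement of at least $1/(KN)$ in $\mathbf R^7$.

*Step 4.* Assign to the indices the times
$$s_{2n-1}=\sum_{k<n}\beta_k\lambda_k,\qquad s_{2n}=s_{2n-1}+\lambda_n.\tag{20}$$
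They satisfy $|i-j|\le K(1+|s_i-s_j|)$. Distinct indices can have equal or nearly equal times, and we first produce positive gaps for such pairs.

Identify $\mathbf R^2$ with $\mathbf C$. For $0<\omega\le\frac12$, put $\theta=\omega^2$ and $\phi_i=\exp(\mathrm i\omega s_i)$. Define $w_i$ by $w_1=0$ and (11), with $V'=\mathbf C$ and
$$g_i=\theta w_i+\phi_i,\qquad h_i=\tfrac\theta2|w_i|^2+\langle\phi_i,w_i\rangle.$$
Then $|w_{2n+1}|\le(1-\beta_n\lambda_n\theta/2)|w_{2n-1}|+2\beta_n\lambda_n$. It follows that $\theta|w_i|\le4$ and $|g_i|\le5$ for all $i$.

Let $0<\eta<\min\{ac,\omega^2\}$, and suppose that $1\le i<j$ and $|s_i-s_j|\le\eta$. By (20), $i=2n$ is even and $j-i\le K$. The recursion provides weights $\pi_k\in[0,1]$, with $\pi_{2n}=\beta_n\lambda_n$, such that
$$w_i-w_j=\sum_{k=2n}^{j-1}\pi_kg_k-\lambda_ng_{2n-1},\qquad s_j-s_i=\sum_{k=2n}^{j-1}\pi_k-\lambda_n.$$
For these $k$ we have $|w_k-w_{2n-1}|\le K$, with $K$ independent of $\omega$. Expanding $\phi_k$ about $s_{2n-1}$ therefore gives
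$$w_i-w_j=\mathrm i\omega\phi_{2n-1}\sum_{k=2n}^{j-1}\pi_k(s_k-s_{2n-1})+O(\omega^2).$$
All terms of the sum are nonnegative, and the first is at least $ac^2$. We fix $\omega=\omega(a,c,d)$ so small that $|w_i-w_j|\ge ac^2\omega/2$.

Direct calculation shows that
$$D(\mathbf w_i,\mathbf w_j)=\tfrac{\theta(1-\theta)}2|w_i-w_j|^2+\langle\phi_i-\phi_j,(1-\theta)w_i+\theta w_j\rangle-\tfrac12|\phi_i-\phi_j|^2.$$
Since $|\phi_i-\phi_j|\le\eta$, we may fix $\eta=\eta(a,c,d)$ so small that
$$D(\mathbf w_i,\mathbf w_j)\ge|i-j|/K\qquad\text{if }i,j\ge1\text{ and }|s_i-s_j|\le\eta.\tag{21}$$
All the triples are bounded by $K$. Hence all remaining gaps, including those involving $\mathbf w_0=\mathbf0$, are at least $-K$.

*Step 5.* We separate the remaining pairs with the model $\mathcal C_M$. By (10), for $1\le i,j\le2M$,
$$\Big|\log\frac{q_j}{q_i}-\frac{s_i-s_j}{4M}\Big|\le K(M^{-2}+\sigma)|i-j|.$$
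If $|s_i-s_j|>\eta$, then $|s_i-s_j|\ge|i-j|/K$. Both $\sigma M$ and $1/M$ are as small as we wish, by Step 3 and the choice of $\sigma^*$. Hence $|q_i-q_j|\ge|i-j|/(KM)$, and Lemma 7 gives
$$D_{ij}\ge|i-j|/(KM^3).$$
This also holds when one index is $0$, because $q_i\ge\frac12$ for $1\le i\le2M$.

Dilate $\mathcal C_M$ by a sufficiently large constant multiple of $M^{3/2}$. Together with (21), this gives $D_{ij}+D(\mathbf w_i,\mathbf w_j)\ge|i-j|/K$ for all $0\le i,j\le2M$. Lemma 8, followed by a constant dilation, produces the model required in Step 3. □

**Corollary 11.** *Under the assumptions of Theorem 10, the following hold.*

(i) *Let $\varepsilon_0=0$ and $\alpha_n=\epsilon a_n$, where $\{a_n\}$ is fixed, nonnegative, summable and not identically zero. Then $\mathcal E_{\rm I}\asymp1/\log(1/\epsilon)$ as $\epsilon\to0$, with constants that may also depend on $\{a_n\}$.*

(ii) *If all $\alpha_n$ vanish, then $\mathcal E_{\rm I}\asymp1/\log(1/\varepsilon_0)$.*

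(iii) *If $\varepsilon_0=0$ and $\alpha_n=0$ for $n<1/\sigma$, then $\mathcal E_{\rm I}\asymp\sigma$.*

*Proof.* In (i) and (ii) we have $N\asymp\log(1/\sigma)$. In (iii) we have $N\ge1/\sigma$. □

*Remark 12.* Theorem 10 compares with earlier work as follows.

(i) If $z_n$ is replaced by $t_n$, one obtains a relaxed form of the regularized gradient-projection step of [1]. That step is nonexpansive, so $\Delta_{n+1}\le\Delta_n+2\varepsilon_n$, and the displacement is at most $2\sigma$ in both schemes. The logarithm is thus caused by the second gradient evaluation.

(ii) The one-step expansion found in [7] can persist for gradients of convex functions and can be inherited by the limit. This happens for every admissible sequence of step sizes.

(iii) For gradients, an exponential finite-time estimate of the type in [8] can be supplemented by a sharp estimate that is uniform in time.

## 4. Arbitrarily Slow Convergence Theorem

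We now return to the full scheme (2). Its limit is continuous at zero perturbation, but one variational inequality is enough to destroy every uniform estimate that vanishes with $\sigma$.

**Theorem 13.** *Let $\{\lambda_n\}$ and $\{\beta_n\}$ be as in Theorem 10.*

(a) *In (2), let $f\in\mathcal F(H)$ and let each $Q_n:H\to C$ be nonexpansive. Let $S:C\to C$ be continuous and satisfy (3), with $\sum(\gamma_n+c_n)<\infty$ and $\kappa\le\delta_n\le1$. Suppose that some $p\in\Gamma$ is fixed by $S$ and by every $Q_n$. If these data and $x_1$ are fixed and $\|x_1'-x_1\|\le\varepsilon_0$, then $\sup_n\|x_n'-x_n\|\to0$ as $\sigma\to0$.*

(b) *There are $K,\sigma^*>0$, depending only on $a,c,d$, such that every perturbation with $0<\sigma\le\sigma^*$ satisfies*
$$1/K\le\mathcal E_{\rm II}\le K.$$
*The lower bound is attained in dimension at most $KN$.*

*Proof. Step 1.* We prove (a). In this step $K'$ denotes constants that may depend on the fixed data. By (3) and $\delta_n\ge\kappa$, the mapping $U_n=\delta_nI+(1-\delta_n)S^n$ satisfies
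$$\|U_ny-U_ny'\|^2\le(1+\gamma_n)\|y-y'\|^2+c_n.$$
Put $b_n=\|\tilde x_n-T_n\tilde x_n\|^2$. Lemma 3(i) gives
$$\|x_{n+1}-p\|^2\le(1+\gamma_n)\|x_n-p\|^2-a(1-d^2)b_n+c_n.$$
Hence $\{x_n\}$ is bounded and $\sum b_n<\infty$. With $\Delta_n=\|x_n'-x_n\|$, Lemma 3(v) and (9) give
$$\|z_n'-z_n\|\le(\Delta_n^2+Kb_n)^{1/2}+K'\varepsilon_n(1+\Delta_n).$$
It follows that
$$\Delta_{n+1}^2\le(1+\gamma_n)(1+K'\varepsilon_n)\Delta_n^2+K'(b_n+c_n+\varepsilon_n),$$
and so
$$\sup_{n\ge l}\Delta_n^2\le K'\Big(\Delta_l^2+\sigma+\sum_{n\ge l}(b_n+c_n)\Big).$$
For fixed $l$, continuity gives $\max_{n\le l}\Delta_n\to0$ as $\sigma\to0$. Letting $l\to\infty$ proves (a).

The upper bound in (b) follows from Lemma 5. Let $M$ be as in Lemma 9. For the lower bound, it suffices to construct a model of dimension $O(M)$ and radius $O(\sqrt M)$ with $D_{ij}\ge1$ for distinct $1\le i,j\le2M$.

*Step 2.* We separate three groups of indices: zero, the odd indices, and the positive even indices. Choose unit vectors $e,u\in\mathbf R^2$ with $\langle e,u\rangle=\nu:=\sqrt{c/(8M)}$. Consider the model
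$$V=\mathbf Re,\qquad f(x)=\tfrac14\langle x,u\rangle^2,\qquad q_1=e/\nu.$$
Its radius is $O(\sqrt M)$. Put $l_i=\langle q_i,u\rangle$ and $\rho_n=1-\varepsilon_n-\lambda_n/2$. Then $l_1=1$, $l_{2n}=\rho_nl_{2n-1}$, and
$$l_{2n+1}=\Big(1-\beta_n\big[\tfrac12\lambda_n\rho_n\nu^2+\varepsilon_n(1-\varepsilon_n-\tfrac12\lambda_n\nu^2)\big]\Big)l_{2n-1}.$$
The bracket lies in $[0,\nu^2+\varepsilon_n]$, and $M\nu^2+\sigma\le c/4$. Thus, for $n\le M$,
$$l_0=0,\qquad l_{2n}\in[\tfrac14,1-\tfrac c2],\qquad l_{2n-1}\in[1-\tfrac c4,1].$$
Since $D_{ij}=(l_i-l_j)^2/8$, indices in different groups have gap at least $1/K$.

*Step 3.* We separate indices of the same parity by a bounded orbit. Regard $L^2([0,1];\mathbf C)$ as a real Hilbert space, and let $\psi(s)$ be the function $y\mapsto\exp(\mathrm isy)$. Then $\|\psi\|=1$, $\psi'\perp\psi$, $\|\psi'\|,\|\psi''\|\le1$, and
$$\|\psi'(s)-\psi'(t)\|\le\|\psi(s)-\psi(t)\|,$$
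$$\|\psi(s)-\psi(t)\|^2=2-2\frac{\sin(s-t)}{s-t}\ge\tfrac14\min\{|s-t|,1\}^2\qquad(s\ne t).$$
For $0<\omega\le1$ and the times (20), put
$$\psi_n=\psi(\omega s_{2n-1}),\qquad k_n=\frac{\psi_n-\psi_{n+1}}{\beta_n\lambda_n}.$$
Then $\|k_n\|\le\omega$ and $\|k_n+\omega\psi'(\omega s_{2n-1})\|\le\omega^2$. For $n\ne l$, the distance $r=\|\psi_n-\psi_l\|$ is at least $ac\omega/2$. Therefore
$$\|k_n-k_l\|\le K\omega r,\qquad|\langle k_l,\psi_n\rangle|\le K\omega r.\tag{22}$$

Let $X=\operatorname{span}\{\psi_1,\dots,\psi_{M+1}\}$, $H'=X\oplus X$ and $V'=X\oplus\{0\}$. Put $\mu_n=\lambda_n/4$ and $u_n=(k_n,(\mu_n^{-1}-1)k_n)$. Define $\mathbf w_0=\mathbf0$ and
$$\begin{aligned}
w_{2n-1}&=(\psi_n,0),&g_{2n-1}&=\tfrac14(\psi_n,\psi_n),&h_{2n-1}&=0,\\
w_{2n}&=((1-\mu_n)\psi_n,-\mu_n\psi_n),&g_{2n}&=(0,-\tfrac12\mu_n\psi_n)+u_n,&h_{2n}&=\tfrac14\mu_n^2.
\end{aligned}$$
These triples are bounded by $K$ and satisfy (11). For odd indices,
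$$D(\mathbf w_{2n-1},\mathbf w_{2l-1})=r^2/8-r^2/16=r^2/16.$$

For even indices, put
$$\varrho^2=\|\mu_n\psi_n-\mu_l\psi_l\|^2=(\mu_n-\mu_l)^2+\mu_n\mu_lr^2,$$
so that $r+|\mu_n-\mu_l|\le K\varrho$. Without the terms $u_n$, the even triples would be jets of $(x,y)\mapsto\frac14\|y\|^2$, with gap $\varrho^2/8$. The vectors $u_n$ were chosen so that
$$\langle u_l,w_{2n}\rangle=\langle k_l,\psi_n\rangle(1-\mu_n/\mu_l),$$
which vanishes for $n=l$. By (22),
$$|\langle u_l,w_{2n}-w_{2l}\rangle|\le K\omega\varrho^2,\qquad\|u_n-u_l\|\le K\omega\varrho.$$
Consequently $D(\mathbf w_{2n},\mathbf w_{2l})\ge(\frac18-K\omega)\varrho^2$. Fix a sufficiently small $\omega=\omega(a,c,d)$. Then distinct positive indices of the same parity have gap at least $1/K$, and all other gaps are at least $-K$.

*Step 4.* Dilate the model of Step 2 by a large constant. Then $D_{ij}+D(\mathbf w_i,\mathbf w_j)\ge1/K$ for all distinct $0\le i,j\le2M$. The constants do not depend on $M$, so Lemma 8 applies once $\sigma^*$ is small enough. A further constant dilation gives the required model, and Lemma 9(a) completes the proof. □

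**Corollary 14.** *Let $\varepsilon_0=0$ and $\alpha_n=\epsilon a_n$ be as in Corollary 11(i), and write $w_\epsilon$ for the regularized limit. Let $\Omega$ be any positive function with $\Omega(\epsilon)\to0$ as $\epsilon\to0$. There is a single normalized problem in $\ell^2$ for Scheme II with*
$$\limsup_{\epsilon\to0}\frac{\|w_\epsilon-w\|}{\Omega(\epsilon)}=\infty.$$
*The same holds for Scheme I with the denominator replaced by $\Omega(\epsilon)/\log(1/\epsilon)$.*

*Proof.* Choose sufficiently small $\epsilon_k\to0$ with $\Omega(\epsilon_k)\le4^{-k}$. For each $k\ge1$, take the example of Theorem 13(b) for $\epsilon_k$ and dilate it by $2^{-k}$. Add a constant so that its function $f_k$ vanishes at the chosen solution $p_k$. Then $0\le f_k(x)\le\frac12\|x-p_k\|^2$, so $\sum f_k$ belongs to $\mathcal F$ on the Hilbert sum of the spaces.

Take the Hilbert sum of the subspaces as $V$. The resulting problem is normalized, and the iteration acts separately on each summand. Hence $\|w_{\epsilon_k}-w\|\ge2^{-k}/K$. For Scheme I, use the examples of Theorem 10 together with Corollary 11(i). □

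*Remark 15.* In Scheme II, $F$ is the set of minimizers of $f$ over $V$. The same problem can therefore be solved by Scheme I with $C=V$, where the bound of Theorem 10 holds. In the recursion for $\tilde x_n$, the only difference is that Scheme I also projects the predictor $t_n$ onto $V$. We have not determined the order of the displacement for Scheme II in a fixed dimension, or whether dimension seven in Theorem 10 can be lowered.

We close with an example showing that the timing of the regularization matters.

*Example 16.* Let $\varepsilon_0=0$ and let $k$ be a large integer. For $\alpha_n=(n+k)^{-2}$, we have $\sigma\asymp1/k$ and $N\asymp\log k$, so $\mathcal E_{\rm I}\asymp1/\log k$. Now delay the same values by $k$ steps: put $\alpha_n=0$ for $n\le k$ and $\alpha_n=n^{-2}$ for $n>k$. Again $\sigma\asymp1/k$, but $N=k+1$, so $\mathcal E_{\rm I}\asymp1/k$. For both schedules, $\mathcal E_{\rm II}\asymp1$.
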